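\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf A Dvoretzky--Kiefer--Wolfowitz inequality and asymptotic normality
in high dimension for reliability estimators of semi-Markov chains}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The nonparametric estimator of the reliability of a semi-Markov chain with $d$ working states, computed from $n$ lifetimes, is proved to have error $O(n^{-1/2}+d/n)$ uniformly over the whole time axis, with absolute constants and for every kernel. It is asymptotically normal in the supremum norm when $d=o(\sqrt n)$. Both statements are sharp. An estimator which averages over rearrangements of the trajectory is shown to be free of the term $d/n$. It has the same Gaussian approximation when $d=o(n/\log n)$, and also for every fixed kernel on a countable state space.
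\end{abstract}

\section{Introduction}

For continuous time, the large-sample theory of the empirical semi-Markov kernel goes back to Moore--Pyke \cite{MP} and Gill \cite{Gi}, and Ouhbi--Limnios \cite{OL} carried it over to the reliability. For discrete time, Barbu--Limnios \cite{BL} obtained normal limits at one time point, and Ogata--Hern\'andez Ru\'{\i}z--Yano \cite{OHY} obtained them jointly at finitely many time points. Trevezas--Hamdaoui--Votsi \cite{THV} have recently derived simultaneous confidence envelopes on a fixed horizon.

These results fix a kernel on a finite state space and a bounded set of times. They do not say how many observations make the estimator accurate, or how many states the normal approximation tolerates. We answer both questions for the entire reliability curve. The answers involve only the numbers of observed lifetimes and of states. Moments, periodicity, mixing rates and the rarity of failure play no role.

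Let $E=U\cup D$ be a countable set divided into working and failed states, and fix $i\in U$. A kernel $q=(q_x)_{x\in E}$ is a family of probability laws on $E\times[0,\infty)$, so that both discrete and continuous time are covered. Let $(J_k,S_k)_{k\ge0}$ be the Markov renewal chain with $(J_0,S_0)=(i,0)$ in which $(J_k,S_k-S_{k-1})$ has law $q_{J_{k-1}}$ given the past. We call $e_k=(J_{k-1},J_k,S_k-S_{k-1})$ its $k$th \emph{edge}. For an edge $e=(x,y,\ell)$ we write $e^+=y$ and $|e|=\ell$, and we regard $q_x$ as a law on the edges leaving $x$.

Let $T$ be the value of $S_k$ at the first $k$ with $J_k\in D$, with $T=\infty$ if there is none. The \emph{reliability} is
\[
R_x(t):=\bP_x(T>t)\quad(x\in E,\ t\in\bR),\qquad R:=R_i .
\]
Set $\sigma_0=0$ and
\[
\rho_l=\min\{k>\sigma_{l-1}:J_k\in D\},\qquad \sigma_l=\min\{k>\rho_l:J_k=i\}.
\]
The edges between $\sigma_{l-1}$ and $\sigma_l$ form the $l$th \emph{cycle}. Those between $\sigma_{l-1}$ and $\rho_l$ form the $l$th \emph{lifetime} $\gamma_l$, whose duration is denoted by $T_l$. Our only standing assumption is the following.
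\begin{description}
\item[(A)] $\sigma_1<\infty$ a.s., and $\bP(S_{\sigma_1}>0)>0$.
\end{description}
We observe $e_1,\dots,e_N$ under one of two schemes.
\begin{description}
\item[(I)] \emph{One trajectory up to time $M$.} Here $N=\max\{k:S_k\le M\}$, and $H=\max\{l:\sigma_l\le N\}$ is the number of complete cycles.
\item[(II)] \emph{A fixed number $H$ of independent lifetimes.} We encode this by taking $D=\{\partial\}$, $q_\partial=\delta_{(i,1)}$ and $N=\rho_H$.
\end{description}

Let $\Gamma$ be the multiset of observed edges, viewed as a directed multigraph. Let $\Gamma_x$ consist of its edges leaving $x$, and put
\[
N_x:=|\Gamma_x|,\qquad \hat d:=\#\{x\in U:N_x\ge1\}\le|U| .
\]
The empirical kernel $\hat q_x$ is the uniform law on $\Gamma_x$. The \emph{plug-in estimator} $\hat R_x$ is the reliability of $\hat q$, and $\hat R:=\hat R_i$. By convention, a chain which reaches a working state with $N_x=0$ never fails. In discrete time $\hat R$ is the estimator of \cite{BL,OHY}, for which the following is known. We write $\mu_{xx}$ for the mean duration between successive visits of $J$ to $x$.

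\begin{Thm}[Ogata--Hern\'andez Ru\'{\i}z--Yano {\cite[Theorem 5.3]{OHY}}]\label{thm:OHY}
Let $E$ be finite and the sojourn times be positive integers, and let the chain be irreducible, aperiodic and positive recurrent. Under {\rm(I)}, the finite-dimensional distributions of $\sqrt M(\hat R-R)$ converge as $M\to\infty$ to those of a centered Gaussian sequence.
\end{Thm}

We introduce a second estimator. A \emph{trail} of $\Gamma$ is an ordering of all its edges, regarded as distinguishable, into a path starting at $i$. Define
\[
\tilde R(t):=\text{the proportion of trails whose first passage time to $D$ exceeds $t$}.
\]
Write $\|\cdot\|$ for the supremum over all $t$. Our main theorem is an analogue of the Dvoretzky--Kiefer--Wolfowitz inequality.

\begin{Thm}\label{thm:DKW}
Assume {\bf(A)}, and let $n\ge1$ and $\eps>0$. Under {\rm(II)} with $H=n$, the estimator $\tilde R$ is unbiased, $\|\hat R-\tilde R\|\le15\hat d/n$ a.s., and $\bP(\|\tilde R-R\|>\eps)\le6e^{-2n\eps^2}$. In particular,
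\begin{equation}
\bP\Bigl(\|\hat R-R\|>\eps+\frac{15\hat d}{n}\Bigr)\le6e^{-2n\eps^2}.
\label{eq:DKW2}
\end{equation}
Under {\rm(I)}, for every $M$,
\begin{equation}
\bP\Bigl(H\ge n,\ \|\hat R-R\|>\eps+\frac{64\hat d}{n}\Bigr)\le6e^{-n\eps^2/2}+13e^{-n/32},
\label{eq:DKW1}
\end{equation}
and \eqref{eq:DKW1} holds for $\tilde R$ with $1/n$ in place of $64\hat d/n$.
\end{Thm}

Inequality \eqref{eq:DKW2} gives a confidence band which is computable from the data and valid for every kernel and sample size. Its exponent $2$ cannot be increased, because $\hat R$ is an ordinary empirical survival function when the first jump always leads to $D$.

Let us turn to asymptotic normality. Let $g_x$ be the expected number of departures from $x$ in one cycle. For $x\in U$ and an edge $e$ leaving $x$, set
\begin{gather*}
\psi(x,ds):=\sum_{k\ge0}\bP(J_k=x,\ S_k\in ds,\ k<\rho_1),\\
\xi^t_e(s):=R_{e^+}(t-s-|e|)-R_x(t-s),\qquad
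\beta^t_x(e):=\int\psi(x,ds)\,\xi^t_e(s).
\end{gather*}
Summing over the states with $\psi(x,\cdot)\ne0$, define
\begin{equation}
V(t,t'):=\sum_x\frac1{g_x}\int\beta^t_x\,\beta^{t'}_x\,dq_x .
\label{eq:V}
\end{equation}
In the next theorem the state space, the kernel and the scheme may all depend on $n$. We impose the following condition.
\begin{description}
\item[(B)] There are sets $U'\subset U$ with $|U'|=o(n/\log n)$ such that the probability that $\gamma_1$ visits $U\setminus U'$ tends to zero.
\end{description}
It holds if $|U|=o(n/\log n)$. It also holds for any fixed kernel satisfying {\bf(A)}.

\begin{Thm}\label{thm:CLT}
Assume {\bf(A)} and {\bf(B)}, and let $H/n\to1$ in probability. On extended probability spaces there are centered Gaussian processes $Z_n$ with covariances \eqref{eq:V} such that
\begin{equation}
\bigl\|\sqrt n(\tilde R-R)-Z_n\bigr\|\to0\quad\text{in probability}.
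\label{eq:CLT}
\end{equation}
If also $\hat d/\sqrt n\to0$ in probability, in particular if $|U|=o(\sqrt n)$, then \eqref{eq:CLT} holds for $\hat R$.
\end{Thm}

For a fixed kernel, this extends Theorem \ref{thm:OHY} to the supremum norm and to countable state spaces (Corollary \ref{cor:fixed}). Our last theorem shows that the results on $\hat R$ are sharp, and that {\bf(B)} is sharp up to the logarithm.

\begin{Thm}\label{thm:sharp}
Consider {\rm(II)} with $H=n$ and $|U|=d$.
\begin{enumerate}
\item[\rm(i)] The supremum of $\bE\|\hat R-R\|$ over all kernels satisfying {\bf(A)} lies between two positive absolute multiples of $\min\{1,\,n^{-1/2}+d/n\}$.
\item[\rm(ii)] For each $d\ge2$ there is a kernel with $V(2,2)=1/8$ such that, as $n\to\infty$,
\begin{align*}
\sqrt n(\hat R(2)-R(2))&\xrightarrow{\rm d}\cN(-\lambda/4,\,1/8)&&\text{if }d/\sqrt n\to\lambda\in[0,\infty),\\
\sqrt n(\tilde R(2)-R(2))&\xrightarrow{\rm d}\cN(0,\,1/4)&&\text{if }d/n\to\infty .
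\end{align*}
\end{enumerate}
\end{Thm}

The estimator $\tilde R$ is a Rao--Blackwellization given the transitions. This device was applied to mean rewards by Gr\"unew\"alder--Obermayer \cite{GO}. The works closest to ours are Mou--Qian \cite{MQ} and Bouzebda--Trevezas \cite{BT}, which analyse a plug-in estimator by comparing it with such a conditional mean. Their comparisons concern moments of additive rewards, and their estimation results assume moment bounds on the number of jumps. Kolmogorov-distance bounds are known for other targets: Jerison \cite{Je} treats stationary laws of regenerative chains, and Zhang et al.\ \cite{ZP} treat discounted returns under regularity assumptions.

The urn description of trails is due to Zaman \cite{Z1}. For finite alphabets, sampling with and without replacement was compared in total variation by Diaconis--Freedman \cite{DF} and Zaman \cite{Z2}. Such a comparison is not available here. All edges may have different lengths, and a lifetime may contain so many jumps that the fitted chain repeats an edge with probability close to one. The main new step is a comparison of first passage times which holds in spite of this.

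Section \ref{sec:trail} proves that comparison. Sections \ref{sec:finite}, \ref{sec:high} and \ref{sec:sharp} contain the proofs of Theorems \ref{thm:DKW}, \ref{thm:CLT} and \ref{thm:sharp}. The Appendix matches \eqref{eq:V} with the variance matrix of \cite{OHY}.

\section{Estimation of first passage times along trails}\label{sec:trail}

In this section $\Gamma$ is a deterministic finite multigraph which has a trail. All trails end at the same vertex $z$, which is determined by the degrees. A trail induces a linear order on each $\Gamma_x$ and is determined by these orders. The following characterization is classical.

\begin{Thm}[van Aardenne-Ehrenfest--de Bruijn \cite{AB}]\label{thm:BEST}
A family of linear orders on the sets $\Gamma_x$ is induced by a trail if and only if the last edges at the vertices $x\ne z$ form a spanning tree directed towards $z$.
\end{Thm}

See also the proof of \cite[Theorem 5.6.2]{St}. Our form follows from the one for closed trails by adding an initial edge from $z$ to $i$.

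If no edge of $\Gamma$ enters $D$, then $\hat R=\tilde R=1$. We exclude this case. For a uniformly chosen trail, let $x_k$ and $s_k$ be the vertex and the total length after $k$ steps, and let $\rho$ be the first $k$ with $x_k\in D$.

\begin{Thm}\label{thm:comp}
With $\Lambda:=\sum_{k<\rho}1/N_{x_k}$, it holds that
\[
\|\hat R-\tilde R\|\le15\,\bE\bigl[\Lambda\wedge\tfrac15\bigr].
\]
\end{Thm}

Let $U^\circ$ be the set of working vertices from which $D$ can be reached in $\Gamma$. A trail stays in $U^\circ$ before time $\rho$. By \emph{the walk} we mean the chain with kernel $\hat q$, stopped on leaving $U^\circ$. Let $G(y,x)<\infty$ be its expected number of visits to $x\in U^\circ$ when started at $y$, and put $\theta_x=1/G(x,x)$.

For the walk started at $x\in U^\circ$, let $L$ be the length travelled until the first return to $x$, with $L=\infty$ if there is none. Conditioning on the first edge $e\in\Gamma_x$, put
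\[
a(e):=\bP(L=\infty\mid e),\qquad F_e(v):=\bP(L>v\mid e)\quad(0\le v<\infty).
\]
The average of $a$ over $\Gamma_x$ is $\theta_x$. Hence the average $F_x$ of the functions $F_e$ satisfies $F_x\ge\theta_x$. For $B\subset\Gamma_x$, define
\[
A(B):=\sum_{e\in B}a(e),\qquad
A^*(B):=\theta_x\sup_{v\ge0}\frac{\sum_{e\in B}F_e(v)}{F_x(v)} .
\]
Both set functions are increasing and subadditive, and are at most $1$ on singletons.

Fix $t$ and put $\hat\xi_e(s)=\hat R_{e^+}(t-s-|e|)-\hat R_x(t-s)$. The renewal equation for $\hat R_x$ reads
\begin{equation}
\sum_{e\in\Gamma_x}\hat\xi_e(s)=0 .
\label{eq:RE}
\end{equation}
Our first lemma bounds partial sums by quantities which do not involve $s$.

\begin{Lem}\label{lem:xi}
For $x\in U^\circ$, $B\subset\Gamma_x$ and $s\ge0$,
\[
-A(B)\le\sum_{e\in B}\hat\xi_e(s)\le A^*(B).
\]
\end{Lem}

\begin{proof}
Put $r=t-s$. Let $T$ be the failure time of the fitted chain started at $x$, and let $T'$ be an independent copy. Then $\hat\xi_e(s)=\bP(T'\le r)-\bP(T\le r\mid e)$. By the strong Markov property at the first return,
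\[
\bP(L+T'\le r\mid e)\le\bP(T\le r\mid e)\le\bP(L+T'\le r\mid e)+a(e).
\]
With $c_e:=\bE[F_e(r-T');T'\le r]\ge0$, this gives
\[
c_e-a(e)\le\hat\xi_e(s)\le c_e .
\]
The lower bound of the lemma follows. Averaging the left inequality over $\Gamma_x$ and using \eqref{eq:RE}, we get $\bE[F_x(r-T');T'\le r]\le\theta_x$. Therefore
\[
\sum_{e\in B}c_e\le\frac{A^*(B)}{\theta_x}\,\bE[F_x(r-T');T'\le r]\le A^*(B).\qedhere
\]
\end{proof}

We next kill the trail at a rate which makes the Green function of the walk a supermartingale. Condition on the last edges at the vertices $x\ne z$, and call them \emph{reserved}. By Theorem \ref{thm:BEST}, the remaining edges are ordered uniformly, independently at different vertices.

Call a time $k$ \emph{active} if $k<\rho$, if $\sum_{j\le k}1/N_{x_j}\le1/5$, and if no killing has occurred at a time before $k$. At an active time $k$ with $x_k=x$, let $B_k\subset\Gamma_x$ consist of the edges already used and the reserved edge, if there is one. Then
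\[
|B_k|\le\#\{j\le k:x_j=x\}\le N_x/5,
\]
so the next edge is uniform on $\Gamma_x\setminus B_k$. Put
\[
W_k:=N_x-|B_k|+A(B_k)\in\bigl[\tfrac45N_x,\,N_x\bigr].
\]
Using independent randomness, we \emph{kill} the trail at time $k$ with probability $A(B_k)/W_k$. Otherwise we \emph{accept} its next edge.

Let $\cF_k$ be generated by the reserved edges, the first $k$ edges and the decisions before time $k$. At an active time $k$ with $x_k=x$,
\begin{equation}
\bP(e\text{ is accepted at time }k\mid\cF_k)=\frac1{W_k}\le\frac5{4N_x}
\qquad(e\in\Gamma_x\setminus B_k).
\label{eq:accept}
\end{equation}
Let $\mathcal K_x$ be the set of active times $k$ with $x_k=x$, and let $K_x=|\mathcal K_x|$.

\begin{Lem}\label{lem:Green}
If $(Y_k)$ is adapted, nonnegative and nondecreasing, then
\[
\bE\sum_{k\in\mathcal K_x}Y_k\le\theta_x^{-1}\,\bE Y_\infty\qquad(x\in U^\circ).
\]
\end{Lem}

\begin{proof}
Let $\phi=G(\cdot,x)$, so that $0\le\phi\le1/\theta_x$. For $y\in U^\circ$ we have
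\[
\sum_{e\in\Gamma_y}\phi(e^+)=N_y\bigl(\phi(y)-1_{\{y=x\}}\bigr),\qquad
\phi(e^+)\ge(1-a(e))\,\phi(y)\quad(e\in\Gamma_y).
\]
The inequality holds because the walk from $e^+$ hits $y$ with probability $1-a(e)$. At an active time with $x_k=y$, it follows that
\begin{align*}
\frac1{W_k}\sum_{e\in\Gamma_y\setminus B_k}\phi(e^+)
&\le\frac{\bigl(N_y-|B_k|+A(B_k)\bigr)\phi(y)-N_y1_{\{y=x\}}}{W_k}\\
&\le\phi(y)-1_{\{y=x\}} .
\end{align*}
Thus $\phi(x_k)1_{\{k\text{ active}\}}+\#\{j\in\mathcal K_x:j<k\}$ is a supermartingale. Hence
\[
\bE\bigl[\#\{k\in\mathcal K_x:k\ge j\}\bigm|\cF_j\bigr]\le1/\theta_x\qquad(j\ge0).
\]
Multiply by $Y_j-Y_{j-1}$, where $Y_{-1}=0$, take expectations and sum over $j$.
\end{proof}

\begin{Lem}\label{lem:sum}
For $x\in U^\circ$,
\[
\bE\sum_{k\in\mathcal K_x}A(B_k)\le\tfrac94\,\bE K_x,\qquad
\bE\sum_{k\in\mathcal K_x}A^*(B_k)\le\tfrac{23}4\,\bE K_x .
\]
\end{Lem}

\begin{proof}
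Let $C_k$ be the set of edges of $\Gamma_x$ accepted before time $k$, and let $C=C_\infty$. For $k\in\mathcal K_x$, the set $B_k$ consists of $C_k$ and at most one more edge. So
\[
A(B_k)\le1+A(C_k),\qquad A^*(B_k)\le2+(A^*(C_k)-1)^+ .
\]
By Lemma \ref{lem:Green}, it is enough to prove
\begin{equation}
\bE A(C)\le\tfrac54\,\theta_x\bE K_x,\qquad
\bE(A^*(C)-1)^+\le\tfrac{15}4\,\theta_x\bE K_x .
\label{eq:final}
\end{equation}
The first bound is immediate from \eqref{eq:accept}.

For the second, consider the sets $I_j=\{v\ge0:2^j\theta_x\le F_x(v)<2^{j+1}\theta_x\}$ for $j\ge0$, which cover $[0,\infty)$. For nonempty $I_j$, put $\eta_j(e)=\sup_{v\in I_j}F_e(v)\in[0,1]$. All the $F_e$ are nonincreasing, so these suprema are approached along one sequence in $I_j$. Hence the average of $\eta_j$ over $\Gamma_x$ is at most $2^{j+1}\theta_x$. Moreover,
\[
A^*(C)\le\max_j\,2^{-j}\sum_{e\in C}\eta_j(e).
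\]
Split $2^{-j}\sum_{e\in C_k}\eta_j(e)$ into its compensator and a martingale, and let $\Delta_j$ be the final value of the martingale. By \eqref{eq:accept} and $\eta_j^2\le\eta_j$, the compensator is at most $\frac52\theta_xK_x$, and
\[
\bE\Delta_j^2\le\tfrac52\,2^{-j}\theta_x\bE K_x .
\]
Since $\Delta_j\le1+\Delta_j^2/4$, we obtain
\[
(A^*(C)-1)^+\le\tfrac52\theta_xK_x+\tfrac14\sum_j\Delta_j^2 .
\]
The right side has expectation at most $(\frac52+\frac54)\theta_x\bE K_x$, which proves \eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Put $\alpha=\bE[\Lambda\wedge\frac15]$. By the definition of active times, $\sum_x\bE K_x/N_x\le\alpha$.

Follow $\hat R_{x_k}(t-s_k)$ along the accepted edges. It starts at $\hat R(t)$; let $u$ be its final value. By \eqref{eq:accept} and \eqref{eq:RE}, its conditional mean increment at an active time $k$ is
\[
\frac1{W_k}\sum_{e\in\Gamma_{x_k}\setminus B_k}\hat\xi_e(s_k)=-\frac1{W_k}\sum_{e\in B_k}\hat\xi_e(s_k).
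\]
By Lemma \ref{lem:xi}, this lies between $-A^*(B_k)/W_k$ and $A(B_k)/W_k$. Lemma \ref{lem:sum} now gives
\[
|\bE u-\hat R(t)|\le\tfrac54\cdot\tfrac{23}4\,\alpha,\qquad
\bP(\text{killing occurs})\le\tfrac54\cdot\tfrac94\,\alpha .
\]
Also $\bP(\Lambda>\frac15)\le5\alpha$. If no killing occurs and $\Lambda\le\frac15$, then all edges up to $\rho$ are accepted and $u=1_{\{s_\rho>t\}}$. Since $0\le u\le1$ and $\tilde R(t)=\bP(s_\rho>t)$, we conclude that
\[
|\tilde R(t)-\hat R(t)|\le\bigl(\tfrac{115}{16}+\tfrac{45}{16}+5\bigr)\alpha=15\alpha .\qedhere
\]
\end{proof}

\section{Estimation of the reliability from a finite sample}\label{sec:finite}

We return to the observed multigraph. The lifetimes $\gamma_l$ are defined on the infinite trajectory, whether observed or not, and they are i.i.d. Put $R^*_m(t)=m^{-1}\sum_{l\le m}1_{\{T_l>t\}}$. We use the classical inequality in the following form.

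\begin{Thm}[Massart \cite{Ma}]\label{thm:Massart}
For $m\ge1$ and $\eps>0$, it holds that $\bP(\|R^*_m-R\|>\eps)\le2e^{-2m\eps^2}$.
\end{Thm}

Write $p_m:=\bP(H<m\mid\Gamma)$.

\begin{Lem}\label{lem:RB}
Given $\Gamma$, the observed path is a uniformly chosen trail. For $m\ge1$ and any bounded or nonnegative measurable function $\varphi$,
\begin{equation}
\bE[\varphi(\gamma_1,\Gamma);H\ge m\mid\Gamma]
=\bE\Bigl[\frac1m\sum_{l\le m}\varphi(\gamma_l,\Gamma);H\ge m\Bigm|\Gamma\Bigr].
\label{eq:exch}
\end{equation}
Consequently,
\begin{equation}
\bigl\|\tilde R-\bE[R^*_m\mid\Gamma]\bigr\|\le p_m,\qquad
\|\hat R-\tilde R\|\le\frac{15\hat d}m+3p_m .
\label{eq:RB}
\end{equation}
\end{Lem}

\begin{proof}
On $\{N=k\}$, the law of $(e_1,\dots,e_k)$ has a density with respect to the symmetric $\sigma$-finite measure $(\sum_xq_x)^{\otimes k}$. The density vanishes unless the edges form a path from $i$. Consider such a path, with end point $z$ and total length $s$. Under (I), the density equals $1_{\{s\le M\}}q_z(|e|>M-s)$. Under (II), it is the indicator that $z=\partial$ and exactly $H$ edges enter $\partial$. Both values depend only on the multiset of edges, which proves the first assertion.

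For $l\le m$, interchange the first and $l$th cycles under (I), or the first and $l$th lifetimes under (II). This is a bijection of the set of trails with $H\ge m$, and \eqref{eq:exch} follows.

The first bound in \eqref{eq:RB} follows from \eqref{eq:exch} applied to $1_{\{T_1>t\}}$. For the second, note that on $\{H\ge m\}$ the lifetimes $\gamma_1,\dots,\gamma_m$ together leave each $x\in U$ at most $N_x$ times. Their values of $\Lambda$ therefore sum to at most $\hat d$. By \eqref{eq:exch},
\[
\bE[\Lambda\wedge\tfrac15\mid\Gamma]\le\hat d/m+p_m/5,
\]
and Theorem \ref{thm:comp} applies.
\end{proof}

Under (I), the number $H$ need not be a function of $\Gamma$. The next lemma deals with this.

\begin{Lem}\label{lem:pm}
Under {\rm(I)}, with $m=\lceil n/4\rceil$, it holds that $\bP(H\ge n,\ p_m>1/n)\le13e^{-n/32}$.
\end{Lem}

\begin{proof}
The excursions of $J$ from $i$ are i.i.d. Let $\theta>0$ be the probability that one of them visits $D$, and let $b(j)$ count those among the first $j$ which do. Then $H=b(N')$, where $N'$ is the number of edges of $\Gamma$ entering $i$.

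Put $j=\lfloor n/(2\theta)\rfloor$. The binomial variables $b(j)$ and $b(j+1)$ have means at most $n/2$ and at least $n/2$, respectively. Since $N'$ is a function of $\Gamma$, Chernoff's bounds give
\begin{gather*}
\bP(H\ge n,\ N'\le j)\le\bP(b(j)\ge n)\le e^{-n/6},\\
\bE[p_m;N'>j]\le\bP(b(j+1)<n/4)\le e^{-n/16}.
\end{gather*}
By Markov's inequality, the probability in question is at most $e^{-n/6}+ne^{-n/16}\le13e^{-n/32}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DKW}]
Put $Y=2m\|R^*_m-R\|^2$ and $Q_m=\bE[\|R^*_m-R\|\mid\Gamma]$. We transfer the tail bound from $Y$ to $Q_m$ by a known convexity argument (cf.\ Panchenko \cite{Pa}). For $y\ge1$, Jensen's inequality and Theorem \ref{thm:Massart} give
\[
\bP(2mQ_m^2>y)\le\bE(2mQ_m^2-y+1)^+\le\bE(Y-y+1)^+\le2e^{1-y}.
\]
The resulting bound is trivial for $y<1$. Hence $\bP(Q_m>\eps)\le6e^{-2m\eps^2}$. By \eqref{eq:RB},
\[
\|\tilde R-R\|\le Q_m+p_m,\qquad\|\hat R-R\|\le Q_m+15\hat d/m+4p_m .
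\]
Under (II), take $m=n$. Then $p_m=0$ and $\tilde R=\bE[R^*_n\mid\Gamma]$, which gives all the assertions. Under (I), take $m=\lceil n/4\rceil$ and apply Lemma \ref{lem:pm}, noting that $\hat d\ge1$ when $H\ge1$.
\end{proof}

\section{Estimation of the reliability in high dimension}\label{sec:high}

We need two lemmas. Let $h_x$ be the probability that $\gamma_1$ visits $x\in U$.

\begin{Lem}\label{lem:counts}
Let $h_x>0$, and let $N_x^{(j)}$ be the number of departures from $x$ in the first $j$ cycles. Then $h_x\le g_x<\infty$, and for $0<\eps\le1$,
\[
\bP\bigl(|N^{(j)}_x-jg_x|>\eps jg_x\bigr)\le2\exp(-\eps^2jh_x/6).
\]
\end{Lem}

\begin{proof}
Start the chain at $x$, and run it until it has visited $D$ and afterwards $i$. Let $\kappa\ge1$ be the expected number of departures from $x$. It is finite, since by {\bf(A)} each of the two stages ends a.s., so that the number of returns to $x$ in each stage has a geometric tail. The strong Markov property gives $g_x\ge h_x\kappa$.

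From any visit to $x$, before or after failure, the expected number of departures from $x$ in the rest of the cycle is at most $\kappa$. Hence $g_x\le\kappa$. Expanding the $p$th power over ordered visit times, we get $\bE(N_x^{(1)})^p\le p!\,g_x\kappa^{p-1}$. Bernstein's inequality \cite[Section 2.8]{BLM}, with variance factor $2jg_x\kappa$ and scale $\kappa$, bounds the probability by $2\exp(-\eps^2jg_x/(6\kappa))$.
\end{proof}

Let $\omega_{x,j}$, for $x$ in a finite set and $1\le j\le m_x$, be independent variables whose law depends only on $x$. A square-integrable function $F$ of them has the orthogonal Hoeffding decomposition $F=\sum_IF_I$ over sets $I$ of indices \cite{Ho}. Let $F^{(1)}$ be the sum of the terms with $|I|=1$, and $F^{(2)}$ the sum of those with $|I|\ge2$. Let $\Pi$ denote averaging over all permutations of $\omega_{x,1},\dots,\omega_{x,m_x}$, separately for each $x$. It is an orthogonal projection, and it commutes with $F\mapsto F^{(1)}$ and $F\mapsto F^{(2)}$. The next lemma is a several-sample form of a standard estimate (cf.\ Dembo--Kagan--Shepp \cite{DKS}).

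\begin{Lem}\label{lem:contract}
Suppose $F$ depends only on the $\omega_{x,j}$ with $j\le k_x$, where $k_x\le\lambda m_x$ and $\lambda\le1$. Then $\|\Pi F^{(2)}\|_2\le\lambda\|F^{(2)}\|_2$.
\end{Lem}

\begin{proof}
Put $W=\Pi F^{(2)}$, and let $W'$ be the sum of the $W_I$ with $I\subset\{(x,j):j\le k_x\}$. By symmetry, $\|W_I\|_2$ is constant on each permutation orbit of sets $I$. If $I$ has $r_x$ indices at $x$, the fraction of its orbit retained in $W'$ is $\prod_x\binom{k_x}{r_x}/\binom{m_x}{r_x}\le\lambda^{|I|}$. Only sets with $|I|\ge2$ occur, so $\|W'\|_2\le\lambda\|W\|_2$. Finally,
\[
\|W\|_2^2=\langle F^{(2)},W\rangle=\langle F^{(2)},W'\rangle\le\lambda\|F^{(2)}\|_2\|W\|_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:CLT}]
Throughout, $n$ is large. Put $m=\lceil\lceil n/2\rceil/4\rceil$. Then $\bP(p_m>2/n)\to0$, by Lemma \ref{lem:pm} under (I) and trivially under (II). By \eqref{eq:RB}, the assertion on $\hat R$ follows from that on $\tilde R$. In Steps 2--4 we fix $t$, which may depend on $n$.

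\smallskip\noindent
\emph{Step 1: the frequently visited states.}
Put $h=(\log n/(n|U'|))^{1/2}$ and $U_0=\{x\in U':h_x\ge h\}$. By {\bf(B)}, $|U'|h\to0$ and $nh/\log n\to\infty$. So the probability that $\gamma_1$ visits $U\setminus U_0$ tends to zero, and $i\in U_0$. Choose $\delta=\delta_n\to0$ so slowly that
\[
\delta^2nh/\log n\to\infty,\qquad\bP(|H-n|>\delta n/2)\to0 .
\]
For $x\in U_0$, put
\[
k_x=\lfloor2\delta ng_x\rfloor,\qquad m_x=\lfloor(1-3\delta)ng_x\rfloor,\qquad m'_x=\lfloor(1+3\delta)ng_x\rfloor .
\]
Note that $\delta ng_x\ge\delta nh\to\infty$. With probability tending to one, $N$ lies between $\sigma_{\lceil(1-\delta)n\rceil}$ and $\sigma_{\lfloor(1+\delta)n\rfloor}$. Lemma \ref{lem:counts} with $\eps=\delta$ and a union bound over the at most $n$ states of $U_0$ show that
\[
\Omega_0:=\{m_x<N_x\le m'_x\text{ for all }x\in U_0\}
\]
has probability tending to one. This event is determined by $\Gamma$.

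\smallskip\noindent
\emph{Step 2: passage to fixed sample sizes.}
Construct the chain from independent edges $\omega_{x,j}$ ($x\in E$, $j\ge1$) with law $q_x$, using $\omega_{x,j}$ at the $j$th departure from $x$. Let $\zeta$ be the first $k$ such that either $J_k\notin U_0$, or $J_k=x\in U_0$ and $m_x$ departures from $x$ have already been made. Then $\zeta\le\rho_1$, and Markov's inequality gives
\[
\eps_n:=\bP(\zeta<\rho_1)\le o(1)+\sum_{x\in U_0}g_x/m_x\to0 .
\]
Put $f=R_{J_\zeta}(t-S_\zeta)$. The difference $1_{\{T_1>t\}}-f$ is a bounded centered function of $\gamma_1$ with second moment at most $\eps_n$. Its average over $m$ lifetimes has $L^2$ norm at most $(\eps_n/m)^{1/2}$. So \eqref{eq:exch} and the bound on $p_m$ give
\begin{equation}
\tilde R(t)=\bE[f\mid\Gamma]+o_{\bP}(n^{-1/2}).
\label{eq:f}
\end{equation}

The variable $f$ depends only on the $\omega_{x,j}$ with $x\in U_0$ and $j\le m_x$. Let $\Pi$ act on these entries. On $\Omega_0$, permuting them leaves the last observed edge at every vertex in place. By Theorem \ref{thm:BEST}, the permuted entries generate another trail of the same $\Gamma$, followed by the same future. Thus $N$ and $\Gamma$ are unchanged on $\Omega_0$, and $\Omega_0$ is invariant under the permutation group. The permutations preserve the law of $\omega$, so
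\begin{equation}
\bE[f\mid\Gamma]=\bE[\Pi f\mid\Gamma]\quad\text{on }\Omega_0 .
\label{eq:Pi}
\end{equation}
Here $\Pi f=R(t)+\Pi f^{(1)}+\Pi f^{(2)}$.

\smallskip\noindent
\emph{Step 3: the nonlinear part.}
Let $r=\lfloor\delta n\rfloor$. From the same entries, read $r$ auxiliary paths one after another. Each starts at $i$, always takes the first entry not yet used by an auxiliary path, and stops on leaving $U_0$. These paths are i.i.d. If the $l$th one ends at $y$ with length $s$, put $f_l=R_y(t-s)$, so that $\bE f_l=R(t)$.

Let $\Omega_1$ be the event that the $r$ paths together use at most $k_x$ entries at each $x\in U_0$. An auxiliary path is distributed as an initial part of a cycle. So Lemma \ref{lem:counts} with $\eps=1$ gives
\[
\bP(\Omega_1^c)\le2ne^{-rh/6}=o(1/n).
\]
Each $f_l1_{\Omega_1}$ depends only on the entries with $j\le k_x$, and $f_1=f$ on $\Omega_1$.

For fixed $\omega$, consider the permutations which carry $\omega$ into $\Omega_1$. Interchange the first and $l$th auxiliary paths, and rewrite the used entries in their new order of use. This is an involution of that set of permutations, and it exchanges $f_1$ and $f_l$. Hence
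\[
\Pi(f_11_{\Omega_1})=\Pi F,\qquad\text{where }F:=1_{\Omega_1}\,\frac1r\sum_{l\le r}f_l .
\]
We have $\|F^{(2)}\|_2\le\|F-R(t)\|_2\le r^{-1/2}$ and $k_x\le3\delta m_x$. By Lemma \ref{lem:contract},
\begin{equation}
\|\Pi f^{(2)}\|_2\le3\delta r^{-1/2}+\bP(\Omega_1^c)^{1/2}=o(n^{-1/2}).
\label{eq:second}
\end{equation}

\smallskip\noindent
\emph{Step 4: the linear part.}
Up to time $\rho_1$, the process $R_{J_k}(t-S_k)$ is a bounded martingale with increments $\xi^t_{e_k}(S_{k-1})$ and final value $1_{\{T_1>t\}}$. Let $\tau$ be the time of the $j$th visit to $x$. The path up to $\tau\wedge\zeta$ does not use $\omega_{x,j}$, so
\[
\bE[f\mid\omega_{x,j}=e]-R(t)=\bE[\xi^t_e(S_\tau);\tau<\zeta].
\]
Define $\psi_0\le\psi$ as $\psi$, with $\zeta$ in place of $\rho_1$, and put $b^t_x(e)=\int\psi_0(x,ds)\,\xi^t_e(s)$. Summing over $j$ and symmetrizing, we obtain
\begin{equation}
\Pi f^{(1)}=\sum_{x\in U_0}\frac1{m_x}\sum_{j\le m_x}b^t_x(\omega_{x,j}).
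\label{eq:linear}
\end{equation}

A measure $\chi\le\psi(x,\cdot)$ has mass at most $g_x$. So, by the Cauchy--Schwarz inequality,
\[
\frac1{g_x}\int\Bigl(\int\chi(ds)\,\xi^t_e(s)\Bigr)^2q_x(de)\le\int\chi(ds)\int\xi^t_e(s)^2\,q_x(de).
\]
Take $\chi=\psi$, $\psi_0$ or $\psi-\psi_0$ and sum over $x$. The right side becomes the variance accumulated by the martingale on $[0,\rho_1]$, $[0,\zeta]$ or $[\zeta,\rho_1]$, respectively. The same argument applies to $\xi^t-\xi^{t'}$. Writing $|v|_*^2=\sum_xg_x^{-1}\int v_x^2\,dq_x$, we get
\begin{equation}
\begin{gathered}
|\beta^t|_*^2\le\tfrac14,\qquad|b^t|_*^2\le\tfrac14,\qquad|\beta^t-b^t|_*^2\le\eps_n,\\
|\beta^t-\beta^{t'}|_*^2\le|R(t)-R(t')| .
\end{gathered}
\label{eq:norms}
\end{equation}
In particular, the series \eqref{eq:V} converges.

Let $\Xi$ be the right side of \eqref{eq:linear} with the inner sum taken over $j\le N_x$. It is a function of $\Gamma$. Consider the martingale which moves by $b^t_x(\omega_{x,j})/m_x$ whenever the chain uses an entry with $x\in U_0$ and $m_x<j\le m'_x$. On $\Omega_0$, its value at time $N$ is $\Xi-\Pi f^{(1)}$. Doob's inequality gives
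\[
\bE\bigl[(\Xi-\Pi f^{(1)})^2;\Omega_0\bigr]\le4\sum_{x\in U_0}\frac{m'_x-m_x}{m_x^2}\int(b^t_x)^2dq_x=O(\delta/n).
\]
On $\Omega_0$, both $\Pi f^{(1)}$ and $\bE[\Pi f^{(1)}\mid\Gamma]$ are therefore within $o(n^{-1/2})$ of $\Xi$ in $L^2$. Together with \eqref{eq:f}--\eqref{eq:second}, this yields
\[
\sqrt n\,(\tilde R(t)-R(t))=\sqrt n\,\Pi f^{(1)}+o_{\bP}(1).
\]

By \eqref{eq:linear}, $\sqrt n\,\Pi f^{(1)}$ is a sum of independent centered terms bounded by $\sqrt n\,g_x/m_x\le2/\sqrt n$. By \eqref{eq:norms}, the covariance of these sums at $t$ and $t'$ is $V(t,t')+o(1)$. Fix $p$, and let $t_1,\dots,t_p$ depend on $n$ arbitrarily. Lindeberg's theorem applies along any subsequence on which the bounded matrices $(V(t_a,t_b))_{a,b\le p}$ converge. Hence the Prokhorov distance between the law of $(\sqrt n(\tilde R-R)(t_a))_{a\le p}$ and the centered normal law with that covariance matrix tends to zero.

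\smallskip\noindent
\emph{Step 5: the supremum norm.}
Put
\[
\operatorname{osc}_\eps(Y)=\sup\{|Y(t)-Y(t')|:|R(t)-R(t')|\le\eps\}.
\]
The process $\sqrt m(R^*_m-R)$ is distributed as the uniform empirical process composed with $R$. By Donsker's theorem and Theorem \ref{thm:Massart},
\[
\lim_{\eps\to0}\limsup_{n\to\infty}\bE\operatorname{osc}_\eps\bigl(\sqrt m(R^*_m-R)\bigr)=0 .
\]
Since $n\le8m$, Jensen's inequality and \eqref{eq:RB} give, for every $\eta>0$,
\[
\lim_{\eps\to0}\limsup_{n\to\infty}\bP\bigl(\operatorname{osc}_\eps(\sqrt n(\tilde R-R))>\eta\bigr)=0 .
\]
By the last bound in \eqref{eq:norms} and Dudley's entropy bound, $Z_n$ has a version which is a uniformly continuous function of $R(t)$, and $\bE\operatorname{osc}_\eps(Z_n)\le C\sqrt{\eps\log(2/\eps)}$ for $\eps\le1$, with $C$ absolute.

Choose one point in each nonempty set $\{t:j\eps\le R(t)<(j+1)\eps\}$. There are at most $1+1/\eps$ such points. By Step 4 and Strassen's coupling theorem, the two processes can be coupled so that their differences at these points tend to zero in probability. Letting $\eps=\eps(n)$ tend to zero slowly enough proves \eqref{eq:CLT}.
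\end{proof}

\begin{Cor}\label{cor:fixed}
Fix a kernel on a countable set with $D\ne\emptyset$, such that $J$ is irreducible and recurrent and $0<\mu_{ii}<\infty$. Put $\mu=\bE S_{\sigma_1}$. Under {\rm(I)}, as $M\to\infty$, the process $\sqrt M(\tilde R-R)$ converges in distribution, in the supremum norm, to a centered Gaussian process with covariance $\mu V$. The same holds for $\hat R$ if $\sum_{x\in U}\mu_{xx}^{-1/2}<\infty$, and in particular if $U$ is finite.
\end{Cor}

\begin{proof}
Wald's identity gives $0<\mu<\infty$, and the strong law gives $H/M\to1/\mu$. Apply Theorem \ref{thm:CLT} with $n=\lfloor M/\mu\rfloor$.

Computing the limit of $N_x/M$ in two ways gives $g_x=\mu/\mu_{xx}$. The expected number of working states visited in $2n$ cycles is at most $\sum_{x\in U}\min\{1,2ng_x\}$. If $\sum_{x\in U}\sqrt{g_x}<\infty$, this is $o(\sqrt n)$ by dominated convergence. Hence $\hat d/\sqrt n\to0$ in probability.
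\end{proof}

\section{Estimation beyond the thresholds}\label{sec:sharp}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The upper bound in (i) follows by integrating \eqref{eq:DKW2}. If the first jump leads to $\partial$ after time $1$ or $2$ with equal probabilities, then $n\hat R(1)$ is binomial with parameters $(n,1/2)$. This gives a lower bound of order $n^{-1/2}$ for every $d$, and settles the case $d=1$.

Let $b=d-1\ge1$ and $U=\{i,1,\dots,b\}$, and let all sojourn times equal $1$. From $i$ the chain moves to a uniform $x\in\{1,\dots,b\}$. From $x$ it moves to $x$ or to $\partial$, each with probability $1/2$. Then $R(2)=1/2$ and $g_x=2/b$. For $t=2$ we have $\beta^t_i=0$ and $\beta^t_x=\pm1/(2b)$. Hence $V(2,2)=1/8$.

Let $H_x$ be the number of lifetimes passing through $x$. Given $\Gamma$, their numbers of visits to $x$ form a uniform composition of $N_x$ into $H_x$ positive parts, independently for different $x$. A given part equals $1$ with probability $(H_x-1)/(N_x-1)$, read as $1$ if $N_x=1$. Summing over the visited $x\in\{1,\dots,b\}$, we have
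\[
1-\hat R(2)=\frac1n\sum_x\frac{H_x^2}{N_x},\qquad
1-\tilde R(2)=\frac1n\sum_xH_x\,\frac{H_x-1}{N_x-1}.
\]
Therefore
\begin{equation}
\tilde R(2)-\hat R(2)=\frac1n\sum_{x=1}^bw_x,\qquad
w_x:=\frac{H_x(N_x-H_x)}{N_x(N_x-1)}\in[0,1],
\label{eq:w}
\end{equation}
with $w_x=0$ if $N_x\le1$.

Given $H_x=j\ge1$, the variable $N_x$ is a sum of $j$ independent geometric variables with mean $2$. So $\bE[w_x\mid H_x=j]>0$ for each $j$, and under these conditional laws $w_x\to1/4$ in $L^1$ as $j\to\infty$. Thus $c:=\inf_{j\ge1}\bE[w_x\mid H_x=j]$ is a positive absolute constant. Since $\tilde R$ is unbiased,
\[
\bE\|\hat R-R\|\ge R(2)-\bE\hat R(2)\ge\frac{cb}n\,(1-e^{-n/b})\ge\frac c2\min\Bigl\{1,\frac bn\Bigr\}.
\]
This proves (i).

If $d/\sqrt n\to\lambda$, then $H_x\to\infty$ in probability, and \eqref{eq:w} gives $\sqrt n(\tilde R(2)-\hat R(2))\to\lambda/4$ in $L^1$. Theorem \ref{thm:CLT} applies to $\tilde R$, and the first limit in (ii) follows.

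Finally, let $d/n\to\infty$. The contribution to $R^*_n(2)$ of a state with $H_x=1$ is determined by $\Gamma$. Hence
\begin{align*}
\bE\bigl(\tilde R(2)-R^*_n(2)\bigr)^2&=\bE\operatorname{Var}(R^*_n(2)\mid\Gamma)\\
&\le\frac1{4n^2}\sum_{x=1}^b\bE[H_x;H_x\ge2]\le\frac1{4b}=o(1/n).
\end{align*}
The second limit in (ii) is thus the central limit theorem for $R^*_n(2)$.
\end{proof}

\section*{Appendix: Identification of the asymptotic variance}

We check that, in the setting of Theorem \ref{thm:OHY}, the covariance $\mu V$ agrees with that of \cite[Theorem 5.3]{OHY}. In the notation of that paper, the entry of the variance matrix at $(i,k),(i,k')$ is $\sum_{x\in U}\mu_{xx}\operatorname{Cov}_{q_x}(c^k,c^{k'})$, where
\[
c^k(e)=\bigl(\psi_{UU}*\delta^e_{UU}*R+\psi_{UU}*(\mathcal S\delta^e)_U\bigr)_i(k).
\]
Since $(\psi_{UU})_{ix}(s)=\psi(x,\{s\})$, for $e=(x,y,\ell)$ we have
\begin{align*}
c^k(e)&=\sum_{s\le k}\psi(x,\{s\})\Bigl(1_{\{y\in U,\ \ell\le k-s\}}R_y(k-s-\ell)+1_{\{\ell>k-s\}}\Bigr)\\
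&=\sum_{s\le k}\psi(x,\{s\})\,R_y(k-s-\ell).
\end{align*}
As $\xi^k_e(s)=0$ for $s>k$, the function $\beta^k_x$ is $c^k$ centered under $q_x$. Since $\mu_{xx}=\mu/g_x$, the entry equals $\mu V(k,k')$.

\end{document}
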